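# The price of arbitrary features in discriminative classifiers derived from generative models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Azeraf, Monfrini and Pieczynski compute the Bayesian classifiers of generative models from local posteriors, and use this construction to handle arbitrary features. Contextual features, however, need not satisfy the model from which the formula is derived. We determine how much can then be lost. Suppose that there are $N$ labels, that all the probabilities used are exact, and that the local classifiers have error $\varepsilon\to0$. Over all lengths and all features, the worst error of the Hidden Markov Chain classifier is asymptotic to $\sqrt{(N-1)\varepsilon}$. For a general label law, the exact constant is larger by a factor $\sqrt e$ or $\sqrt{2e}$, depending on the decoder. For Naive Bayes, the worst error is asymptotic to $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We then find the exact trade-off, over all classifiers, between accuracy inside the Hidden Markov Chain model and robustness outside it. The best common exponent is $(\sqrt5-1)/2$ for discriminative constructions and $1/\sqrt2$ for generative ones. Discarding the law of the observations thus has a provable cost.

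## 1 Introduction

Classifiers based on a generative model can be computed from emission laws or from local posteriors. Let $x=(x_1,\dots,x_T)$ be labels and $y=(y_1,\dots,y_T)$ observations. If $p(x,y)=p(x)\prod_t p(y_t|x_t)$, then

$$p(x|y)\propto p(x)\prod_{t=1}^T\frac{p(x_t|y_t)}{p(x_t)}.\tag{1}$$

This identity underlies hybrid speech recognizers [3], sequential combinations of classifiers [4], and the Entropic Forward-Backward (EFB) algorithm [2]. Azeraf, Monfrini and Pieczynski [1] generalize it and treat six models: Naive Bayes, Pooled Markov Chains (Pooled MCs) of orders one and two, Hidden Markov Chains of orders one and two (HMC, HMC2), and an extension called HMC+. They conclude that such classifiers accept arbitrary features, and they feed the HMC with contextual word embeddings. Such an embedding depends on the whole sentence. The right side of (1) can still be computed, but it need not give the posterior law.

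Several works study related questions. Naive Bayes can remain optimal for dependent features [5], and its error is sharply bounded for conditionally independent experts [6]. The mismatch bounds of [7] use the divergence between the true and assumed laws of the whole sequence, which can grow with $T$. Closest in spirit is robust aggregation, where forecasts about one hidden state are combined under an unknown information structure [8] or an unknown correlation [9]. To our knowledge, no sharp guarantee for (1), uniform in the length and in the features, was known.

We make two contributions. First, we compute the worst error of the classifiers of [1] as a function of the error $\varepsilon$ of their local classifiers. The results are in Table 1.

| Model used by the classifier | Most probable sequence (MAP) | Most probable labels (MPM) |
|---|---|---|
| (1), with any label law | $\sqrt{e(N-1)\varepsilon}$ | $\sqrt{2e(N-1)\varepsilon}$ |
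| HMC, HMC2 | $\sqrt{(N-1)\varepsilon}$ | $\sqrt{(N-1)\varepsilon}$ |
| Naive Bayes | $\varepsilon L/\log L$ | $\varepsilon L/\log L$ |
| HMC+ | $\varepsilon L/\log L$ | one to two times $\varepsilon L/\log L$ |
| Pooled MCs | $1$ | $1$ |

TABLE 1: Worst errors up to a factor $1+o(1)$, with $N$ labels and $L=\log(1/\varepsilon)$

Second, we determine how far any other formula can improve on the HMC classifier. A rule that stays within a constant factor of the Bayes error on HMCs cannot avoid the square root. If some accuracy on HMCs is given up, the exponent improves, and it improves strictly more when the emission laws are available. The two constructions, equivalent in [1], are therefore separated once features are arbitrary.

An informal example shows where the square root comes from. Suppose that a label has probability $\rho$ given its neighbors, and that words are corrupted with probability about $\rho^2$. A classifier reading the sentence recognizes this label with odds about $1/\rho$, and its overall error is about $\rho^2$. Formula (1) applies the factor $\rho$ a second time and erases the label. The error rises from $\rho^2$ to $\rho$.

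Section 2 treats a general label law. Sections 3 and 4 treat the Naive Bayes and HMC families. Section 5 compares all generative and discriminative constructions, and Section 6 concludes.

## 2 Bounding the Error without Assumptions on the Observations

Labels belong to a set $\Lambda$ of size $N\ge2$. We write observations as discrete. For continuous ones, sums become integrals. All our examples are finite.

Let $p(z)=P(x=z)$, and set

$$\pi_t(c)=P(x_t=c),\qquad q_t(c)=P(x_t=c\mid y_t),\qquad g(z)=\frac{p(z)}{\prod_t\pi_t(z_t)}.$$

Throughout, we assume $\pi_t(c)\ge\pi_*$ for a fixed $\pi_*\in(0,1/N]$. In all lower bounds, the $\pi_t$ are uniform.

Whatever the joint law of $(x,y)$, formula (1) defines a distribution

$$\tilde p(z)\propto g(z)\prod_tq_t(z_t),$$

and $\tilde p(x)>0$ almost surely. The Maximum A Posteriori (MAP) classifier maximizes $\tilde p$. The Maximum Posterior Mode (MPM) classifier maximizes each marginal $\tilde p_t$. The local decision $\check x_t$ maximizes $q_t$. Ties are broken by any fixed convention.

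We write $\bar E$ and $\bar P$ for expectations and probabilities averaged over $t\in\{1,\dots,T\}$.

**Definition 2.1.** *The error of a classifier $\hat x$ and the local error are*

$$R=\bar P(\hat x_t\ne x_t),\qquad \varepsilon_{\rm loc}=\bar P(\check x_t\ne x_t).\tag{2}$$

*Given a family of label laws, the worst error $\mathcal R(\varepsilon)$ is the supremum of $R$ over all $T$ and all joint laws whose label law is in the family and which satisfy $\varepsilon_{\rm loc}\le\varepsilon$.*

We set $L=\log(1/\varepsilon)$, with natural logarithms. Unless specified otherwise, asymptotic notation refers to $\varepsilon\to0$. Implicit constants in upper bounds depend only on $N$, $\pi_*$ and, in Section 4, the Markov order. We also set

$$D(z)=\{t:z_t\ne x_t\},\qquad F_t=\{\check x_t\ne x_t\},\qquad r_t=\max_{d\ne x_t}\frac{q_t(d)}{q_t(x_t)}.$$

**Lemma 2.1.** *If $\varepsilon_{\rm loc}\le\varepsilon\le1/2$ and $K\ge1$, then*

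$$\bar E[r_t1_{F_t^c}]\le\varepsilon,\tag{3}$$

$$\bar E[1_{F_t}\log(Kr_t)]\le\varepsilon\log(KN/\varepsilon),\tag{4}$$

$$\bar E\log(1+Kr_t)\le K\varepsilon+\varepsilon\log(2KN/\varepsilon).\tag{5}$$

**Proof.** Given $y_t$, the label $x_t$ has law $q_t$. Hence

$$E[r_t1_{F_t^c}|y_t]=\max_{d\ne\check x_t}q_t(d)\le1-q_t(\check x_t),$$

which gives (3). Similarly, $E[r_t1_{F_t}|y_t]\le N$. By Jensen's inequality, the left side of (4) is at most $\varepsilon_{\rm loc}\log(KN/\varepsilon_{\rm loc})$, an increasing function of $\varepsilon_{\rm loc}\in[0,1/2]$. For (5), use $\log(1+Kr_t)\le Kr_t$ outside $F_t$. On $F_t$ we have $r_t\ge1$, so $1+Kr_t\le2Kr_t$. □

**Proposition 2.1.** *Over all label laws,*

$$\mathcal R_{\rm MAP}(\varepsilon)\sim\sqrt{e(N-1)\varepsilon},\qquad \mathcal R_{\rm MPM}(\varepsilon)\sim\sqrt{2e(N-1)\varepsilon}.$$

**Proof.** *Upper bounds.* We first bound the prior weight lying near the true sequence. For $0<\tau<\pi_*$, let

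$$S=\sum_z\frac{g(z)}{g(x)}\tau^{|D(z)|}.$$

Define transition kernels by

$$W_t(d|c)=\tau\frac{\pi_t(d)}{\pi_t(c)}\quad(d\ne c),\qquad W_t(c|c)=1-\tau\frac{1-\pi_t(c)}{\pi_t(c)}.$$

Then $p'(x)=\sum_zp(z)\prod_tW_t(x_t|z_t)$ is a probability distribution, and

$$S=\sum_z\frac{p(z)}{p(x)}\prod_{t\in D(z)}W_t(x_t|z_t)\le\frac{p'(x)}{p(x)\prod_tW_t(x_t|x_t)}.$$

We have $E\log(p'(x)/p(x))\le0$ and $E[(1-\pi_t(x_t))/\pi_t(x_t)]=N-1$. With $-\log(1-v)\le v/(1-v)$, this gives

$$\frac1TE\log S\le\frac{(N-1)\tau}{1-\tau/\pi_*}.\tag{6}$$

If $\tilde p(z)>0$, then $r_t>0$ on $D(z)$. The definition of $r_t$ gives

$$\sum_{z:\tilde p(z)>0}\frac{\tilde p(z)}{\tilde p(x)}\prod_{t\in D(z)}\frac{\tau}{r_t}\le S.\tag{7}$$

For MAP, set $\mu_t=1_{\hat x_t\ne x_t}$ and $\sigma=1$. For MPM, set $\mu_t=1-\tilde p_t(x_t)$ and $\sigma=1/2$. In both cases an error at $t$ implies $\mu_t\ge\sigma$. Moreover,

$$\sum_t\mu_t\log(\tau/r_t)\le\log S,\tag{8}$$

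where terms with $\mu_t=0$ vanish. For MAP, this follows by keeping only the term $z=\hat x$ in (7). For MPM, it follows from $\tilde p(x)\le1$ and Jensen's inequality under $\tilde p$.

The function $\psi(\mu)=\mu(2+\log(\sigma/\mu))$ increases on $[0,1]$, with $\psi(0)=0$ and $\psi(\sigma)=2\sigma$. Applying $\log v\le v-1$ to $v=e\sigma r_t/(\mu_t\tau)$ when $\mu_t>0$, we obtain

$$2\sigma1_{\hat x_t\ne x_t}\le\psi(\mu_t)\le\mu_t\log(\tau/r_t)+e\sigma r_t/\tau.$$

We use this outside $F_t$. On $F_t$, where $r_t\ge1>\tau$, we use instead

$$2\sigma1_{\hat x_t\ne x_t}\le2\le\mu_t\log(\tau/r_t)+\log(e^2r_t/\tau).$$

Summing over $t$ and applying (8), (6), (3) and (4) yields

$$2\sigma R\le\frac{(N-1)\tau}{1-\tau/\pi_*}+\frac{e\sigma\varepsilon}{\tau}+\varepsilon\log\frac{e^2N}{\tau\varepsilon}.$$

The choice $\tau=\sqrt{e\sigma\varepsilon/(N-1)}$ gives $R\le\sqrt{e(N-1)\varepsilon/\sigma}+O(\varepsilon L)$.

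*Lower bounds.* Now fix $\sigma\in(1/2,1]$ and $\beta\in(0,1/2)$. Set

$$\kappa=\frac{\beta}{e(N-1)(1-\beta)},\qquad n=\lfloor\beta T\rfloor,\qquad j=\lfloor\sigma n\rfloor.$$

Draw a uniform label $c$. In the constant sequence $(c,\dots,c)$, replace $n$ uniformly chosen positions by independent uniform labels different from $c$, and call the result $v$. With probability $1-\kappa$, let $x=v$. Otherwise, obtain $x$ by restoring $c$ at $j$ of these $n$ positions, chosen uniformly. Let $y_t=v$ for every $t$.

The label $c$ is the strict majority label of $v$. At unmodified positions, $q_t(c)=1$. At modified ones, $q_t(c)=u:=\kappa j/n$ and $q_t(v_t)=1-u$. Thus $\varepsilon_{\rm loc}\le\sigma\kappa\beta$.

The law $\tilde p$ is carried by $v$ and by its $\binom nj$ partial restorations, which have equal weights. Let $V_i=\binom Ti(N-1)^i$. The prior probability of $v$ is $(1-\kappa)/(NV_n)$, and that of each restoration is $\kappa/(NV_{n-j})$. Therefore

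$$\frac{1-\tilde p(v)}{\tilde p(v)}=\frac{\kappa}{1-\kappa}\binom nj\frac{V_n}{V_{n-j}}\Big(\frac u{1-u}\Big)^j=\frac{\kappa}{1-\kappa}\binom{T-n+j}{j}\Big(\frac{(N-1)u}{1-u}\Big)^j.$$

The last binomial coefficient is at least $(T-n)^j/j!$. By Stirling's formula, as $T\to\infty$, the $j$-th root of this ratio has lower limit at least

$$\frac{e(1-\beta)}{\sigma\beta}\cdot\frac{(N-1)\sigma\kappa}{1-\sigma\kappa}=\frac1{1-\sigma\kappa}>1.$$

Hence $\tilde p(v)\to0$, and $\tilde p_t(c)\to\sigma>1/2$ at the modified positions. For large $T$, MPM outputs the constant sequence. If $\sigma=1$, there is only one restoration, and MAP outputs it too. The error is then at least $(1-\kappa)n/T$.

Choose $\beta$ so that $\sigma\kappa\beta=\varepsilon$. Then $\mathcal R(\varepsilon)\ge(1-\kappa)\beta\sim\sqrt{e(N-1)\varepsilon/\sigma}$. Take $\sigma=1$ for MAP, and let $\sigma\downarrow1/2$ for MPM. □

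**Remark 2.1.** *A square-root guarantee also holds for learned tables $q_t$, since (6) and (8) do not require exact posteriors. Indeed,*

$$\mu_t-\mu_t\log(\tau/r_t)\le\log(1+er_t/\tau)\le(e/\tau)\log(1+r_t)\le-(e/\tau)\log q_t(x_t).$$

*If the cross-entropy $H=\bar E[-\log q_t(x_t)]$ is small, taking $\tau$ of order $\sqrt H$ gives $R=O(\sqrt H)$ for both decoders.*

## 3 Arbitrary features in Naive Bayes based models

Here there is a single label $x$, with law $\pi$. The Naive Bayes classifier maximizes $\pi(c)^{1-T}\prod_tq_t(c)$. This is (1) for constant label sequences, and MAP and MPM coincide.

**Proposition 3.1.** *For Naive Bayes, $\mathcal R(\varepsilon)\sim\varepsilon L/\log L$.*

**Proof.** An error implies $\prod_tr_t\ge\pi_*^T$, and hence $\frac1T\sum_t\log(1+Kr_t)\ge\log(K\pi_*)$. Take $K=L/\log L$. Markov's inequality and (5) give

$$R\le\frac{\varepsilon\,(K+L+\log(2KN))}{\log(K\pi_*)}\sim\frac{\varepsilon L}{\log L}.$$

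Conversely, let $T=\lfloor L/\log L\rfloor$ and $w=\varepsilon/(1/T+1/L)$. Draw a uniform ordered pair $(x,x')$ of distinct labels. Each $y_t$ contains the unordered pair $\{x,x'\}$, a vote for one of its elements, and a mark "strong" or "weak". Independently of the pair, one of three cases occurs.

- With probability $w$, one uniformly chosen position votes strongly for $x'$, and all others vote weakly for $x$.
- With probability $w/L$, all positions vote weakly for $x'$.
- Otherwise, all positions vote strongly for $x$.

Following a single vote has error $w/T+w/L=\varepsilon$, so $\varepsilon_{\rm loc}\le\varepsilon$. The posterior odds of a weak vote are $L(1-1/T)\le L$. Those of a strong vote are $(1-w-w/L)T/w\ge1/(2\varepsilon)$ for small $\varepsilon$. As $L^{T-1}\le1/(L\varepsilon)<1/(2\varepsilon)$, the strong vote wins in the first case. Thus $R\ge w\sim\varepsilon L/\log L$. □

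The Pooled MC classifier of order $k\ge1$ maximizes

$$p(x|y_{1:k})\prod_{t=k+1}^T\frac{p(x|y_{t-k:t})}{p(x|y_{t-k:t-1})}.\tag{9}$$

It divides by posteriors, and a simple example shows that it has no such guarantee.

**Example 3.1.** Let $x$ be uniform and $0<\eta\le\min(\varepsilon,1/4)$. Draw a label $v$ and a bit $f$ as follows. With probability $\eta$, $(v,f)=(x,1)$. With probability $1-2\eta$, $(v,f)=(x,0)$. Otherwise, $f=0$ and $v$ is uniform among the labels other than $x$. Draw $k+1$ bits uniformly subject to having parity $f$, extend them to a periodic sequence $(b_t)$, and set $y_t=(v,b_t)$.

A window of at most $k$ consecutive observations has posterior $p(x|v)$, and a window of $k+1$ has posterior $p(x|v,f)$. All these local classifiers have error at most $\eta$. When $f=0$, each ratio in (9) multiplies the odds of $v$ against any other label by $(1-2\eta)/(1-\eta)<1$. For large $T$, the classifier therefore rejects $v$, and $R\ge1-2\eta$. Letting $\eta\to0$ gives $\mathcal R(\varepsilon)=1$ for every $\varepsilon>0$.

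## 4 Arbitrary features in Hidden Markov Chain based models

Let the labels form a Markov chain of fixed order $k\ge1$. It may be inhomogeneous and may have null transitions. Set

$$m_t(c)=\sum_{z:z_t=c}g(z)\prod_{s\ne t}q_s(z_s),$$

so that $\tilde p_t(c)\propto q_t(c)m_t(c)$. For $k=1$, the $m_t$ are computed by the EFB recursions.

Call *cluster* a nonempty set of positions whose successive elements differ by at most $k$. With $D$ ranging over clusters, define

$$G_D=\sum_{z:D(z)=D}\frac{g(z)}{g(x)},\qquad U_t=\sum_{D\ni t}G_D\prod_{s\in D\setminus\{t\}}r_s.$$

The next lemma combines two classical devices: a cluster argument of Peierls type, and the interval covering behind the Hardy–Littlewood maximal inequality. The covering replaces independence of the observations.

**Lemma 4.1.** *(i) For $d\ne x_t$, we have $m_t(d)\le U_tm_t(x_t)$. An error of MAP or MPM at $t$ implies $r_tU_t\ge1$.*

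*(ii) If $\varepsilon_{\rm loc}\le\varepsilon$, then, uniformly in $0<a\le1$ and $\theta\ge1$,*

$$\bar P(r_tU_t^a\ge\theta)\le\Big(\frac{\varepsilon}{\theta}\Big)^{\frac1{1+a}}\big(N-1+O(1/L)\big)^{\frac a{1+a}}+O(\varepsilon L).\tag{10}$$

**Proof.** (i) Let $z_t\ne x_t$, and let $D$ be the maximal cluster in $D(z)$ containing $t$. Let $z'$ equal $z$ on $D$ and $x$ elsewhere. Let $z''$ equal $x$ on $D$ and $z$ elsewhere.

The function $g$ is a product of factors, each involving at most $k+1$ consecutive positions. No such window meets both $D$ and $D(z)\setminus D$. Hence $g(z)g(x)=g(z')g(z'')$, and

$$g(z)\prod_{s\ne t}q_s(z_s)\le\Big[\frac{g(z')}{g(x)}\prod_{s\in D\setminus\{t\}}r_s\Big]\,g(z'')\prod_{s\ne t}q_s(z''_s).\tag{11}$$

The pair $(z',z'')$ determines $z$, and $z''_t=x_t$. Summing (11) over $z$ with $z_t=d$ gives $m_t(d)\le U_tm_t(x_t)$, and the claim for MPM follows. Multiplying (11) by $q_t(z_t)\le r_tq_t(x_t)$ gives $\tilde p(z)\le r_tU_t\tilde p(z'')$, and the claim for MAP follows.

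(ii) Let $w_s=\log(1+eLr_s)\ge0$, so that $r_s\le e^{w_s-1}/L$. Call an interval $I$ of positions heavy if $\sum_{s\in I}w_s>|I|/(k+1)$. Let $B_t$ be the event that $t$ lies in a heavy interval.

A minimal family of heavy intervals covering their union covers each position at most twice. This union thus has at most $2(k+1)\sum_sw_s$ elements. By (5), $\bar P(B_t)=O(\varepsilon L)$.

Let $D\ni t$ be a cluster with $j+1$ elements. If $j\ge1$, it spans an interval of at most $kj+1\le(k+1)j$ positions. Outside $B_t$, we therefore have $\sum_{s\in D\setminus\{t\}}w_s\le j$, so

$$\prod_{s\in D\setminus\{t\}}r_s\le L^{-j}.$$

This also holds for $j=0$. Next, in the expectation of $G_D$, sum first over the sequences $x$ that differ from $z$ exactly on $D$. This gives

$$EG_D\le\sum_zp(z)\prod_{s\in D}\frac{1-\pi_s(z_s)}{\pi_s(z_s)}\le(N-1)\pi_*^{-j}.$$

At most $(j+1)k^j$ clusters of size $j+1$ contain $t$. Hence

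$$E[U_t1_{B_t^c}]\le(N-1)\sum_{j\ge0}(j+1)\Big(\frac{k}{\pi_*L}\Big)^j=N-1+O(1/L).$$

Outside $F_t\cup B_t$, bound the indicator of $r_tU_t^a\ge\theta$ by $(r_t/\theta)^{1/(1+a)}U_t^{a/(1+a)}$. Hölder's inequality and (3) give the first term of (10), and $\bar P(F_t\cup B_t)$ gives the second. □

**Proposition 4.1.** *For Markov labels of any fixed order $k\ge1$,*

$$\mathcal R_{\rm MAP}(\varepsilon)\sim\mathcal R_{\rm MPM}(\varepsilon)\sim\sqrt{(N-1)\varepsilon}.$$

*The lower bound holds even if labels and words form a stationary HMC with positive parameters, and each feature is the sentence itself.*

**Proof.** The upper bound is Lemma 4.1 with $a=\theta=1$.

For the lower bound, fix $T\ge3$ and $\lambda>1$, and define $\delta$ by $\varepsilon=(N-1)\lambda\delta^4$. The chain starts uniformly and moves to each other label with probability $\delta$. Independently given $x$, each word $v_t$ equals each label other than $x_t$ with probability $\lambda\delta^4$, and equals $x_t$ otherwise. Let $y_t=v_{1:T}$. Predicting $v_t$ shows that $\varepsilon_{\rm loc}\le\varepsilon$.

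Suppose that $v$ equals $c$ everywhere, except for $v_t=d\ne c$ at one position $1<t<T$. If $z$ has $J$ jumps and is at Hamming distance $h$ from $v$, then

$$\frac{P(x=z|v)}{P(x=v|v)}\sim\lambda^h\delta^{J-2+4h}.$$

For $z^0=(c,\dots,c)$, this is $\lambda\delta^2$. For any other $z\ne v$ it is $O(\delta^3)$, since either $h\ge2$, or $h=1$ and $J\ge1$. Thus $q_t(c)/q_t(d)\sim\lambda\delta^2$, while every other ratio $q_s(c')/q_s(v_s)$ with $c'\ne v_s$ is $O(\delta^3)$.

Since $g(z)/g(v)\sim\delta^{J-2}$, we get $\tilde p(z^0)/\tilde p(v)\to\lambda$, and $\tilde p(z)/\tilde p(v)\to0$ for $z\notin\{v,z^0\}$. Hence $\tilde p(z^0)\to\lambda/(1+\lambda)>1/2$, and both decoders output $z^0$ for small $\delta$.

For a given $t$, the probability that $v$ has this form and $x=v$ is asymptotic to $(N-1)\delta^2=\sqrt{(N-1)\varepsilon/\lambda}$. Therefore

$$\liminf_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{\sqrt{(N-1)\varepsilon}}\ge\frac{1-2/T}{\sqrt\lambda}.$$

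Let $T\to\infty$ and $\lambda\downarrow1$. A chain of order one is also of order $k$, which completes the proof. □

In this example, the local decisions already form the Bayesian MPM classifier. All the additional errors are introduced by (1).

We turn to HMC+. Its labels form a Markov chain, and the formula of [1] is

$$\tilde p(z)\propto P(x_1=z_1|y_1)\prod_{t=2}^T\frac{P(x_{t-1}=z_{t-1},x_t=z_t\mid y_t)}{\pi_{t-1}(z_{t-1})}.\tag{12}$$

Its local classifiers predict $x_1$ for $t=1$ and the pair $(x_{t-1},x_t)$ for $t\ge2$. In the next statement, $\varepsilon_{\rm loc}$ and $r_t$ refer to these local targets. Lemma 2.1 then holds with $N^2$ in place of $N$, by the same proof.

**Proposition 4.2.** *For HMC+, $\mathcal R_{\rm MAP}(\varepsilon)\sim\varepsilon L/\log L$, and*

$$1-o(1)\le\frac{\mathcal R_{\rm MPM}(\varepsilon)}{\varepsilon L/\log L}\le2+o(1).$$

**Proof.** For constant label sequences, (12) is Naive Bayes, so Proposition 3.1 gives the lower bounds.

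Let $D^+(z)\supseteq D(z)$ be the set of positions where the local targets of $z$ and $x$ differ. Take $\lambda=L/\log L$ and $K=N^2\lambda/\pi_*$. From (12),

$$\sum_z\frac{\tilde p(z)}{\tilde p(x)}\lambda^{|D(z)|}\le\sum_z\prod_{t\in D^+(z)}\frac{\lambda r_t}{\pi_*}\le\prod_t(1+Kr_t),$$

because $z$ is determined by its local targets. With $\mu_t$ and $\sigma$ as in (8), the same argument gives $(\log\lambda)\sum_t\mu_t\le\sum_t\log(1+Kr_t)$. By (5), $\sigma R\le(1+o(1))\varepsilon L/\log L$. □

**Remark 4.1.** *When every feature is the whole sentence, the local error on pairs is at most twice that on single labels. In this case HMC+ loses less than a logarithmic factor, whereas HMC and HMC2 can lose a square root.*

## 5 Best Generatively and Discriminatively Constructed Classifiers

We now ask whether another use of the ingredients of (1) can do better. The labels form a Markov chain of order one, and $\varepsilon_{\rm loc}$ is again defined by (2). We denote by $\varepsilon^*$ the Bayes error, the smallest possible value of $R$.

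**Definition 5.1.** *A discriminative rule is any procedure, possibly randomized, which receives the law $p(x)$, the complete tables $y_t\mapsto p(x_t|y_t)$ and the observation $y$, and returns a label sequence. A generative rule also receives the emission laws $p(y_t|x_t)$.*

**Definition 5.2.** *A rule has exponents $(a,b)$ if there is a constant $C$, independent of $T$ and of the joint law, such that*

$$R\le C(\varepsilon^*)^a\ \text{ when }(x,y)\text{ is an HMC},\qquad R\le C\varepsilon_{\rm loc}^{\,b}\ \text{ for arbitrary features}.$$

This follows the consistency and robustness viewpoint of [10]. By Proposition 4.1, EFB has exponents $(1,1/2)$.

**Proposition 5.1.** *Let $0<a\le1$ and $0<b<1$.*

*(i) A discriminative rule with exponents $(a,b)$ exists if and only if $(1+a)b\le1$.*

*(ii) A generative rule with exponents $(a,b)$ exists if and only if $2ab\le1$.*

**Proof.** When $\varepsilon_{\rm loc}=0$, both rules below return the local decisions and make no error. When $\varepsilon_{\rm loc}$ is bounded away from zero, the second guarantee holds by enlarging $C$. We may thus use (10) with $\varepsilon=\varepsilon_{\rm loc}$ to prove it.

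*Discriminative rule.* We damp the message coming from the other positions, as is done heuristically in turbo decoding [11]:

$$\hat x_t=\arg\max_c\ q_t(c)\,m_t(c)^a.\tag{13}$$

By Lemma 4.1, an error implies $r_tU_t^a\ge1$, so $R=O(\varepsilon_{\rm loc}^{1/(1+a)})$.

Now suppose that $(x,y)$ is an HMC, and fix $t$. Let $f_c=p(x_t=c,y_t)$ and $h_c=p((y_s)_{s\ne t}\mid x_t=c)$. Then $p(x_t=c,y)=f_ch_c$. As functions of $c$, we have $q_t(c)\propto f_c$ and $m_t(c)\propto h_c$.

For $c\ne d$, let $\nu=\min(f_ch_c,f_dh_d)$. At least one of $c,d$ is not the Bayes decision, so $\sum_y\nu\le\varepsilon_t^*$, the Bayes error at $t$. If (13) returns $d$, then $f_ch_c^a\le f_dh_d^a$. In that case either $f_ch_c=\nu$, or $f_dh_d=\nu$ and

$$f_ch_c\le f_dh_d^ah_c^{1-a}=\nu^a(f_dh_c)^{1-a}.$$

Since $\sum_yf_dh_c=\pi_t(d)\le1$, Hölder's inequality gives

$$P(x_t=c,\hat x_t=d)\le\varepsilon_t^*+(\varepsilon_t^*)^a.$$

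Summing over $c\ne d$ and averaging over $t$, concavity gives $R\le2N^2(\varepsilon^*)^a$.

*Generative rule.* Guarantees with larger exponents imply those with smaller ones, so it suffices to treat $b\ge1/2$ and $a=1/(2b)$. The emission laws allow the rule to compute $\varepsilon=\varepsilon_{\rm loc}$. Set $\theta=\varepsilon^{1-2b}\ge1$, and let $d_t$ be the MPM decision. The rule returns $d_t$ if $\tilde p_t(d_t)\ge\theta\,\tilde p_t(\check x_t)$, and returns $\check x_t$ otherwise.

Outside $F_t$, an error implies $r_tU_t\ge\theta$ by Lemma 4.1(i). Hence (10) gives

$$R=O\big(\sqrt{\varepsilon/\theta}+\varepsilon L\big)=O(\varepsilon^b).$$

For an HMC, $\tilde p_t$ is the true posterior. The output is at least as probable as $\check x_t$, so $R\le\varepsilon$. If the output is $\check x_t\ne d_t$, then

$$1-\tilde p_t(\check x_t)\le1-\tilde p_t(d_t)+(\theta-1)\tilde p_t(\check x_t)\le\theta\,(1-\tilde p_t(d_t)).$$

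Thus we also have $R\le\theta\varepsilon^*$. Combining the two bounds, $R\le\varepsilon^{1-a}(\theta\varepsilon^*)^a=(\varepsilon^*)^a$.

*Lower bounds.* As in [8], we build two laws that the rule cannot tell apart. Fix $\gamma>1/b-1$, set $u=\delta^\gamma$, and let $\delta\to0$.

Take $T=2$, with $x_1$ uniform. The label $x_2$ equals each label other than $x_1$ with probability $\delta$, and equals $x_1$ with probability $\delta_0=1-(N-1)\delta$. Let $y_1=x_1$. The feature $y_2$ is either an ordered pair of distinct labels or, with the remaining probability, the label $x_2$ itself.

- Under $H_s$, where $0<s\le1/(2N)$, the feature $y_2$ depends only on $x_2$. For $c\ne d$, the pair $(c,d)$ has probability $s$ given $x_2=d$, probability $su$ given $x_2=c$, and probability zero otherwise. This is an HMC.
- Under $Q$, if $(x_1,x_2)=(c,d)$ with $c\ne d$, then $y_2=(c,d)$. If $x_1=x_2=c$, each pair $(c,d)$ with $d\ne c$ has probability $\delta u/\delta_0$, and no other pair occurs.

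Under $Q$, the pair $(c,d)$ has probability $\delta$ given $x_2=d$ and probability $\delta u$ given $x_2=c$. So $Q$ and $H_\delta$ have the same emission laws. Moreover, $Q$ and every $H_s$ have the same posterior tables: a single label is certain, and a pair $(c,d)$ gives odds $u:1$ for $c$ against $d$.

For a discriminative rule, take $s=1/(2N)$. For a generative rule, take $s=\delta$. Fix $c\ne d$. On the observation $y=(c,(c,d))$, the rule then outputs $\hat x_2=d$ with the same probability $\omega$ under $Q$ and under $H_s$.

Under $Q$, reading each pair as its second label shows that $\varepsilon_{\rm loc}=O(\delta u)$. Our observation occurs together with $x_2=d$ with probability $\delta/N$. The second guarantee therefore gives

$$(1-\omega)\delta=O(\delta^{(1+\gamma)b}).$$

As $(1+\gamma)b>1$, this forces $\omega\to1$.

Under $H_s$, predict $x_2$ by $y_2$ when it is a label, and by $y_1$ otherwise. This fails only if $x_2\ne x_1$ and $y_2$ is a pair, so $\varepsilon^*=O(\delta s)$. Our observation occurs together with $x_2=c$ with probability $\delta_0su/N$. Since $\omega\to1$, the first guarantee gives

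$$s\,\delta^\gamma=O((\delta s)^a).$$

For a discriminative rule, this means $\gamma\ge a$. For a generative rule, it means $1+\gamma\ge2a$. Letting $\gamma\downarrow1/b-1$ gives $(1+a)b\le1$ and $2ab\le1$, respectively. □

**Corollary 5.1.** *A rule of either kind with $a=1$ has $b\le1/2$, so the exponent of EFB cannot be improved without a loss on HMCs. For every $a<1$, generative rules achieve a strictly larger $b$ than discriminative ones. The largest common value $a=b$ is $(\sqrt5-1)/2$ for discriminative rules and $1/\sqrt2$ for generative rules.*

## 6 Conclusion and perspectives

We measured what remains of the classifiers of [1] when their features are arbitrary. Naive Bayes and HMC+ lose less than a logarithmic factor with respect to their local classifiers. HMC and HMC2 lose a square root, and Pooled MCs have no guarantee. For HMCs, the law of the observations is unnecessary for Bayesian classification, yet it strictly improves the trade-off between accuracy and robustness. The optimal generative rule extracts a single number from it, the local error.

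These are worst-case results for small errors, with $N$ and $\pi_*$ fixed, and they do not predict the loss on a given corpus. Two questions remain open. The MPM constant for HMC+ is only located between one and two. Also, the lower bounds of Proposition 5.1 use short sentences. On long ergodic sequences, a discriminative rule could estimate the local error from its input, and the trade-off may differ.
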